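# THE HILLS OF A QUADRATIC FUNCTION ON AN INTERSECTION OF ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goldfeld, Quandt and Trotter located the maxima of a quadratic function on concentric balls along one curve of shifted Newton steps. We prove a counterpart, up to a tolerance $\varepsilon$, which covers several quadratic constraints and accounts for the local maxima and the passes between them as well as the global maximum. Given a fixed number $h$ of bounded quadratic forms and a fixed number of bounded linear forms on the unit ball, there are $O(\varepsilon^{-(h-1)/2})$ subspaces of dimension polylogarithmic in $1/\varepsilon$ with two properties. Every point can be moved into one of them while the forms stay constant within $\varepsilon$. Their sum reproduces, within $\varepsilon$ and up to any fixed degree, the mod 2 homology of every region described by the forms. It follows that, for fixed $m$, a quadratic on an intersection of $m$ ellipsoids has at most $\varepsilon^{-(m-1)/2}$ hills, up to a factor polylogarithmic in $1/\varepsilon$, if hills must be separated by valleys deeper than $\varepsilon$ times the range of the function. No bound depends on the number of variables. Examples show that both powers of $\varepsilon$ are best possible.

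## 1. Introduction

A step of a hill-climbing method is commonly found by maximizing a quadratic function on a region in which it is trusted. If the region is a ball, this problem is well understood. The theorem of Goldfeld, Quandt and Trotter [12] places the maximum on an explicit curve, and Martínez [16] showed that at most one local maximum fails to be global.

A second ellipsoidal constraint changes the picture. The Hessian of the Lagrangian may be indefinite at the maximum [21], and the number of local maxima may grow with the number $n$ of variables. One may therefore ask whether some small set of directions still accounts for the problem, and how many of the local maxima are more than slight ripples.

We answer both questions when the number of constraints is fixed. Theorem 1 replaces the curve of [12] by a family of small subspaces, built from eigenvectors and shifted inverses. Up to a tolerance $\varepsilon$, one family serves for all radii and all levels of the constraints, and it preserves the way in which points are connected as well as the values attained. Theorem 2 applies this to an arbitrary quadratic on an arbitrary intersection of $m$ ellipsoids. The largest possible number of hills of relative prominence $\varepsilon$ is $\varepsilon^{-(m-1)/2}$, up to a factor polylogarithmic in $1/\varepsilon$. For two ellipsoids this is about $\varepsilon^{-1/2}$, however large $n$ may be.

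Unlike the theorem of [12], ours is approximate; we show that this cannot be avoided with two or more quadratic forms. We do not determine the logarithmic factors.

Section 2 reviews earlier work. Section 3 proves the subspace theorem, Section 4 applies it to ellipsoids, and Section 5 gives the lower bounds. Standard facts are collected in the Appendix.

## 2. Earlier Approaches to Restricted Maximization

Primes denote transposes, and $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ are the eigenvalues of a symmetric matrix $M$.

*A Single Ball.* Let $Q(x)=F'x+\frac12x'Sx$ with $F\ne0$. The theorem of [12] states that, for $\alpha>\lambda_1(S)$ and $\alpha\ge0$, the point

$$b_\alpha=(\alpha I-S)^{-1}F \tag{2-1}$$

maximizes $Q$ on the ball of radius $\|b_\alpha\|$. Moré and Sorensen [17] give necessary and sufficient conditions, including the case in which an eigenvector must be added to (2-1). Local nonglobal maxima are characterized in [16] and [20]. Al Daas and Gould [2] show that, as the radius varies, the solutions stay close to a subspace of low dimension.

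*Several Constraints.* With a fixed number of quadratic constraints, one of them ellipsoidal, a global maximum can be approximated in polynomial time; see Bienstock [4], who builds on work of Barvinok and is preceded by Grigoriev and Pasechnik [13]. For two ellipsoids, Song and Yang [19] analyze a block Lanczos projection, and Burer and Anstreicher [5] study strengthened convex relaxations. These results are aimed at the global maximum of a given problem.

*Counting.* For a fixed number of quadratic constraints, the number of critical points of a generic problem [18] and the Betti numbers of the feasible set [3], [15] are bounded by polynomials in $n$. Counting only features of prominence at least $\varepsilon$ is the point of view of persistent homology, but the general bound for Lipschitz functions is of order $\varepsilon^{-n}$ [7]. We know of no earlier bound on the number of prominent local maxima that is independent of $n$ for two or more general ellipsoids.

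*Borrowed Ideas.* Studying quadratic inequalities through the positive cones of their linear combinations is due to Agrachev; see [1]. The last step of Lemma 2 is a form of Dold's fixed point transfer [9]. The mesh in Lemma 3 is Dudley's construction for approximating convex bodies [10]. Lemma 4 uses dyadic parameter ranges and power series, as in the model reduction of Cohen, Dolbeault, Somacal and Dahmen [6]. The normalization in Section 4 is the usual one at the analytic center. The new step is to control the topology of all the regions by a fixed number of leading eigenvalues, and then to reproduce those eigenvalues on few subspaces.

## 3. Restricted Maximization with Several Quadratic Forms

Fix integers $h\ge1$ and $\ell,d\ge0$, and put

$$k=h+\ell+1,\qquad r=d+k+1 .$$

Throughout this section, constants, including those implied by $O(\cdot)$, depend only on $h,\ell,d$. We take $0<\delta<1/2$. Homology has coefficients in $\mathbb Z/2$.

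Let $S_1,\dots,S_h$ be symmetric $n\times n$ matrices and $F_1,\dots,F_\ell$ vectors, all of norm at most 1. Define

$$\Phi(x)=\big(x'S_1x,\dots,x'S_hx,\;F_1'x,\dots,F_\ell'x,\;\|x\|^2\big). \tag{3-1}$$

Let $B$ be the closed unit ball. For $C\subset\mathbb R^k$ write $R(C)=\{x\in B:\Phi(x)\in C\}$, and let $C_\varepsilon$ consist of the points within $\varepsilon$ of some point of $C$. When $h=\ell=1$, the sets $R(C)$ include the balls and the superlevel sets considered in [12].

**Definition.** A subspace $V$ is *$\delta$-accurate* for a symmetric matrix $M$ if $\dim V\ge r$ and

$$\lambda_j(M|V)\ge\lambda_j(M)-\delta\qquad(j=1,\dots,r),$$

where $M|V$ is the compression of $M$ to $V$.

Accuracy is preserved when $V$ is enlarged or a multiple of $I$ is added to $M$. We write $\Lambda_s(M)=\{z: z'Mz>s\,z'z\}$.

**Lemma 1.** Let $V$ be $\delta$-accurate for $M$. Every interval of length $(r+1)\delta$ contains a number $s$ with the following property. For $j\le r-1$, any map of a $j$-disc into $\Lambda_s(M)$ that sends the boundary into $V$ can be deformed within $\Lambda_s(M)$, keeping the boundary fixed, to a map into $V$.

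*Proof.* Choose $s$ outside the $r$ intervals $[\lambda_j(M|V),\lambda_j(M)]$, $j\le r$, whose total length is at most $r\delta$. Let $X$ and $Y$ be spanned by the eigenvectors of $M$ and of $M|V$, respectively, with eigenvalues above $s$. By the choice of $s$, either $\dim X=\dim Y$ or $\dim X>\dim Y\ge r$.

Shrinking the component orthogonal to $X$ deforms $\Lambda_s(M)$ onto $X\setminus0$. Likewise $\Lambda_s(M)\cap V$ deforms onto $Y\setminus0$. Since $Y\setminus0\subset\Lambda_s(M)$, orthogonal projection on $X$ is injective on $Y$. Up to homotopy equivalence, the inclusion of $\Lambda_s(M)\cap V$ in $\Lambda_s(M)$ is therefore a linear injection $Y\setminus0\to X\setminus0$. This is either a homeomorphism or, up to homotopy, the inclusion of a sphere of dimension at least $r-1$ in a larger sphere. In both cases (A-3) applies. ∎

For the next lemma let $M_1,\dots,M_k$ be symmetric operators on a Euclidean space $E$, and put

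$$M(\xi)=\sum_i\xi_iM_i,\qquad q(z)=\frac{(z'M_1z,\dots,z'M_kz)}{z'z}\quad(z\neq0).$$

Let $D=[-1,1]^k$, with boundary $P$.

**Lemma 2.** Let $\xi:P\to\mathbb R^k$ be continuous, with $\xi(p)'p\ge1/2$. Let $D$ be subdivided into convex cells $c$, each carrying a subspace $E_c\subset E$ of dimension at least $r$. Assume that

1. the subspace of a cell contains the subspaces of its faces;
2. $E_c$ is $\delta$-accurate for $M(\xi(p))$ whenever $p\in c\subset P$.

Let $K$ be a finite simplicial complex of dimension at most $d$, with a subcomplex $K_0$. Let $z_0:K\to E\setminus0$ be continuous, with $z_0(K_0)\subset\bigcap_cE_c$. Then, for a constant $c_1$, the map $z_0$ induces the zero map

$$H_j(K,K_0)\to H_j\Big(\mathcal N,\ \mathcal N\cap\bigcup_cE_c\Big)$$

for every $j$, where $\mathcal N$ is the set of $z\ne0$ with $q(z)$ within $c_1\delta$ of $q(z_0(K))$.

*Proof.* We first construct a homotopy and then extract a chain from it.

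For $(\kappa,p)\in K\times P$ put

$$A(\kappa,p)=M(\xi(p))-\xi(p)'q(z_0(\kappa))\,I .$$

Subdivide $K$ and $D$ so finely that $A$ varies by at most $\delta$ in norm on each product cell contained in $K\times P$. To a product cell $e$ assign $E_e=E_c$, where $c$ is the smallest original cell containing the second factor of $e$. These subspaces again increase from faces to cells.

Put $\tau_j=\delta+(j+1)(r+3)\delta$. By induction on the dimension $j\le d+k=r-1$ of the cells, we define a continuous map $z:K\times D\times[0,1]\to E\setminus0$ such that

- $z(\kappa,p,t)=z_0(\kappa)$ if $t=0$ or $\kappa\in K_0$;
- $z(e\times\{1\})\subset E_e$ for each cell $e$;
- on $e\times[0,1]$, for each $j$-cell $e\subset K\times P$,

$$\xi(p)'\big(q(z)-q(z_0(\kappa))\big)=\frac{z'A(\kappa,p)z}{z'z}>-\tau_j . \tag{3-2}$$

On $K_0\times D$ the first requirement defines $z$, and the other two hold. Let $e$ be any other $j$-cell. The map is already defined on the $j$-disc $e\times\{0\}\cup\partial e\times[0,1]$, and it sends the boundary $\partial e\times\{1\}$ into $E_e$.

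Suppose $e\subset K\times P$, and let $A_e$ be the value of $A$ at a point of $e$. The disc is mapped into $\Lambda_{s_0}(A_e)$ with $s_0=-\tau_{j-1}-\delta$. Lemma 1 provides $s\in[s_0-(r+1)\delta,s_0]$ and an extension of $z$ to $e\times[0,1]$, with values in $\Lambda_s(A_e)$, that sends $e\times\{1\}$ into $E_e$. Since $s-\delta\ge-\tau_j$, (3-2) holds. If $e\not\subset K\times P$ there is no inequality to maintain, and we extend by applying (A-3) to the pair $(E\setminus0,E_e\setminus0)$. This completes the induction.

Now put $\tau=2\tau_{r-1}$ and

$$g(\kappa,p,t)=q(z(\kappa,p,t))-q(z_0(\kappa))+\tau p .$$

By (3-2), $\xi(p)'g>0$ for $p\in P$, so $g$ has no zero on $K\times P\times[0,1]$. At $t=0$ we have $g=\tau p$.

Triangulate $K\times D\times[0,1]$, refining the product cells. Take the triangulation so fine that the piecewise linear interpolant $\tilde g$ of $g$ is within $\delta$ of $g$ and has no zero on $K\times P\times[0,1]$. It still equals $\tau p$ at $t=0$. Choose $y$, with $\|y\|<\delta$, outside the image under $\tilde g$ of $K\times P\times[0,1]$ and of the $(k-1)$-skeleton. On $\tilde g^{-1}(y)$ we have

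$$\|q(z)-q(z_0(\kappa))\|\le\tau\sqrt k+2\delta .$$

Thus $z$ maps $\tilde g^{-1}(y)$ into $\mathcal N$, for a suitable $c_1$.

Let $a$ be a $j$-chain of $K$ with boundary in $K_0$. Let $b$ be the $(j+1)$-chain obtained by intersecting $a\times D\times[0,1]$ with $\tilde g^{-1}(y)$. By (A-4), $\partial b$ is the sum of the intersections with

$$a\times D\times\{0\},\qquad a\times D\times\{1\},\qquad \partial a\times D\times[0,1],\qquad a\times P\times[0,1].$$

The first is $a\times\{y/\tau\}\times\{0\}$, which $z$ maps to $z_0(a)$. The second and third are mapped into $\bigcup_cE_c$. The fourth is empty. Hence $z_0(a)$ is a relative boundary. ∎

It remains to find few subspaces that are accurate for all the relevant matrices. Assume $n\ge r$. Write $S(\theta)=\sum_i\theta_iS_i$, and let $f_j(\theta)$ be the sum of the $j$ largest eigenvalues of $S(\theta)$. For an orthonormal frame $u=(u_1,\dots,u_r)$ put

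$$e_j(\theta,u)=f_j(\theta)-\sum_{i\le j}u_i'S(\theta)u_i .$$

By (A-1), $e_j$ is nonnegative, and it is convex and positively homogeneous in $\theta$.

**Lemma 3.** There are a triangulation of the boundary of $[-1,1]^h$ with $O(\delta^{-(h-1)/2})$ simplices, and vectors $\theta_v$ indexed by its vertices, with $\|\theta_v-v\|\le1/2$, such that each simplex $\sigma$ has a frame $u$ satisfying

$$e_{r-1}(\theta_v,u)+e_r(\theta_v,u)\le\delta\qquad\text{for all vertices }v\text{ of }\sigma. \tag{3-3}$$

*Proof.* Put $c_0=1/(4r\sqrt h)$. For each frame define $y(u)\in\mathbb R^h$ by

$$y(u)_i=c_0\Big(\sum_{j\le r-1}u_j'S_iu_j+\sum_{j\le r}u_j'S_iu_j\Big).$$

The convex hull $\Gamma$ of these points lies in the ball of radius $1/2$. By (A-1) its support function is $f=c_0(f_{r-1}+f_r)$. The quantity $\gamma(\theta,y)=f(\theta)-\theta'y$ is nonnegative for $y\in\Gamma$, and it equals $c_0(e_{r-1}+e_r)$ at $y=y(u)$.

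Take a triangulation with $O(\delta^{-(h-1)/2})$ simplices, each of diameter at most $\sqrt{4c_0\delta/h}$. Let $y_v$ be the point of $\Gamma$ nearest to the vertex $v$, and put $\theta_v=v-y_v$. Then $\gamma(\theta_v,y_v)=0$. For vertices $v,w$ of one simplex,

$$\gamma(\theta_v,y_w)+\gamma(\theta_w,y_v)=(\theta_v-\theta_w)'(y_v-y_w)\le\tfrac14\|v-w\|^2\le c_0\delta/h .$$

Given $\sigma$, let $u$ consist of the $r$ leading eigenvectors of $S(\sum_{v\in\sigma}\theta_v)$. Then $y(u)$ minimizes $\sum_{v\in\sigma}\gamma(\theta_v,y)$ over $y\in\Gamma$. A simplex has at most $h$ vertices, so comparison with $y_w$, for any vertex $w$ of $\sigma$, bounds this minimum by $c_0\delta$. ∎

We count the empty set as a simplex and give it an arbitrary frame.

**Lemma 4.** Let $H_1,\dots,H_h$ be positive semidefinite operators of norm $O(1)$ on a Euclidean space $X$, and let $Y\subset X$ have dimension $O(1)$. Consider

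$$H(\omega)=\omega_0I+\sum_i\omega_iH_i,\qquad \delta\le\omega_0\le O(1),\quad 0\le\omega_i\le1 .$$

There is a subspace $W\subset X$ of dimension $O(\log^{2h+2}(1/\delta))$ such that, for each $\omega$, some linear map $T:Y\to W$ satisfies $\|Ty-H(\omega)^{-1}y\|\le\delta\|y\|$ on $Y$.

*Proof.* Let $\nu_i$ be the least of the numbers $\delta,2\delta,4\delta,\dots$ that is at least $\omega_i$. Only $O(\log^{h+1}(1/\delta))$ vectors $\nu$ occur. Since $H(\omega)\succeq\delta I$, there is a constant $c_2$ with

$$H(\omega)\preceq H(\nu)\preceq2H(\omega)+\delta\Big(I+\sum_iH_i\Big)\preceq c_2H(\omega).$$

Consequently, in the expansion

$$H(\omega)^{-1}=\sum_{j\ge0}\big(I-H(\nu)^{-1}H(\omega)\big)^jH(\nu)^{-1}, \tag{3-4}$$

the $j$-th term has norm at most $\delta^{-1}(1-1/c_2)^j$. Let $T$ be the sum of the first $J=O(\log(1/\delta))$ terms, with $J$ large enough to make the error at most $\delta$.

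For fixed $\nu$ and $y$, the vector $Ty$ is a polynomial of degree less than $J$ in the $h+1$ variables $\omega_i$. It therefore has $O(J^{h+1})$ coefficients. Let $W$ be spanned by these coefficients, for all $\nu$ and all $y$ in a basis of $Y$. ∎

**Lemma 5.** Each simplex $\sigma$ of Lemma 3 has a subspace $W_\sigma\subset\mathbb R^n$, of dimension at least $r$ and at most $O(\log^{2h+2}(1/\delta))$, such that $\mathbb R\oplus W_\sigma$ is $O(\delta)$-accurate for every matrix

$$M=\begin{pmatrix}\beta_0&F'\\F&S(\theta)\end{pmatrix},\qquad F=\sum_{j=1}^{\ell}\beta_jF_j,\qquad \theta=\sum_{v\in\sigma}\omega_v\theta_v, \tag{3-5}$$

with $|\beta_j|\le1$ for $0\le j\le\ell$, $\omega_v\ge0$ and $\sum_v\omega_v\le1$.

*Proof.* Let $u$ be the frame of $\sigma$. Put $U=\operatorname{span}(u_1,\dots,u_{r-1})$ and $X=U^\perp$, let $\Pi$ be the orthogonal projection on $X$, and write $\mu(\theta)=u_r'S(\theta)u_r$.

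For a unit vector $x\in X$, apply (A-1) to the frame $u_1,\dots,u_{r-1},x$. Together with (3-3) this gives $x'S(\theta_v)x\le\mu(\theta_v)+\delta$. The operators

$$H_v=(\mu(\theta_v)+\delta)I-S(\theta_v)|X$$

are thus positive semidefinite. Apply Lemma 4 to them, adding zero operators if there are fewer than $h$, with

$$Y=\Pi\Big(\operatorname{span}(F_1,\dots,F_\ell)+\sum_iS_iU\Big).$$

Let $W_\sigma$ be the sum of the resulting subspace and $\operatorname{span}(u_1,\dots,u_r)$.

Fix $M$ as in (3-5), fix $j\le r$, and put $\alpha=\lambda_j(M)$. By convexity and homogeneity, $e_{r-1}(\theta,u)\le\delta$. The least eigenvalue of the compression of $S(\theta)$ to $\operatorname{span}(u_1,\dots,u_r)$ is at least its trace minus $f_{r-1}(\theta)$, and hence at least $\mu(\theta)-\delta$. If $\alpha\le\mu(\theta)+2\delta$, it follows that $\lambda_j(M|\mathbb R\oplus W_\sigma)\ge\alpha-3\delta$.

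Suppose instead that $\alpha>\mu(\theta)+2\delta$. Then

$$H=\alpha I-S(\theta)|X=\omega_0I+\sum_v\omega_vH_v,\qquad \omega_0=\alpha-\mu(\theta)-\delta\sum_v\omega_v\ge\delta ,$$

and $\omega_0=O(1)$. With respect to the splitting $(\mathbb R\oplus U)\oplus X$,

$$M-\alpha I=\begin{pmatrix}M_0&N'\\N&-H\end{pmatrix},$$

where $N$ has norm $O(1)$ and range in $Y$. This matrix has at least $j$ nonnegative eigenvalues. By (A-2), $M_0+N'H^{-1}N$ is nonnegative on a $j$-dimensional subspace of $\mathbb R\oplus U$.

For $w$ in that subspace put $z=(w,TNw)\in\mathbb R\oplus W_\sigma$, with $T$ from Lemma 4. By (A-2) again,

$$z'(M-\alpha I)z\ge-\|H\|\,\|TNw-H^{-1}Nw\|^2\ge-O(\delta^2)\|z\|^2 .$$

These vectors $z$ form a $j$-dimensional subspace, so $\lambda_j(M|\mathbb R\oplus W_\sigma)\ge\alpha-O(\delta^2)$. ∎

**Theorem 1.** Fix $h,\ell,d$. Let $\Phi$ be as in (3-1), with $\|S_i\|\le1$ and $\|F_j\|\le1$, and let $0<\varepsilon<1/2$. There are $O(\varepsilon^{-(h-1)/2})$ subspaces $V_\sigma\subset\mathbb R^n$, each of dimension $O(\log^{2h+2}(1/\varepsilon))$, with the following properties, where $V=\sum_\sigma V_\sigma$.

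(a) Every $x\in B$ is joined to a point of some $V_\sigma$ by a path in $B$ along which $\Phi$ stays within $\varepsilon$ of $\Phi(x)$.

(b) For every $C\subset\mathbb R^k$ and every $j\le d$, inclusion induces the zero map

$$H_j\big(R(C),R(C)\cap V\big)\to H_j\big(R(C_\varepsilon),R(C_\varepsilon)\cap V\big).$$

In particular, if $d\ge1$, two points of $V$ that are joined by a path in $R(C)$ are joined by a path in $R(C_\varepsilon)\cap V$.

The constants do not depend on $n$.

*Proof.* If $n<r$, take the single subspace $\mathbb R^n$. Otherwise let $\delta$ be a small constant multiple of $\varepsilon$, and let $V_\sigma$ be the sum of the subspaces of Lemma 5 over all faces of $\sigma$, including $\sigma$ and the empty face. There are at most $2^h$ faces, so the number and the dimensions of the $V_\sigma$ are as stated.

On $E=\mathbb R\oplus\mathbb R^n$, with points $z=(t,x)$, take the $k$ forms $x'S_ix$, $2tF_j'x$ and $t^2$. Subdivide $D$ into the cells $\operatorname{conv}(0,\sigma)\times[-1,1]^{\ell+1}$ and their faces. If the first factor of a cell $c$ is $\sigma$ or $\operatorname{conv}(0,\sigma)$, put $E_c=\mathbb R\oplus V_\sigma$. Define

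$$\xi\Big(\sum_{v\in\sigma}\omega_vv,\ \beta\Big)=\Big(\sum_{v\in\sigma}\omega_v\theta_v,\ \beta\Big).$$

This map is continuous. The sum $\sum_v\omega_v$ is the maximum norm of $\sum_v\omega_vv$, so $\|\xi(p)-p\|\le\|p\|/2$. Hence $\xi(p)'p\ge\|p\|^2/2\ge1/2$ on $P$. The matrices $M(\xi(p))$ have the form (3-5). By Lemma 5, the hypotheses of Lemma 2 hold with $O(\delta)$ in place of $\delta$. They also hold if every $E_c$ is replaced by $\mathbb R\oplus V$.

To return from $E$ to $B$, let $\psi(t,x)$, for $t\ne0$, be the point of $B$ nearest to $x/t$. This map is continuous, satisfies $\psi(1,x)=x$ on $B$, and sends $\mathbb R\oplus W$ into $W$ for every subspace $W$. In terms of $q=q(t,x)$,

$$\Phi(x/t)=\Big(\frac{q_1}{q_k},\dots,\frac{q_h}{q_k},\ \frac{q_{h+1}}{2q_k},\dots,\frac{q_{h+\ell}}{2q_k},\ \frac1{q_k}-1\Big).$$

For $x_0\in B$ we have $q_k(1,x_0)\ge1/2$. So if $q(t,x)$ is within $O(\delta)$ of $q(1,x_0)$, then $t\ne0$ and $\Phi(x/t)$ is within $O(\delta)$ of $\Phi(x_0)$. In particular $\|x/t\|\le1+O(\delta)$, and therefore

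$$\|\Phi(\psi(t,x))-\Phi(x_0)\|=O(\delta)\le\varepsilon . \tag{3-6}$$

For (a), apply Lemma 2 with $K$ a point, $K_0$ empty and $z_0=(1,x)$. The conclusion for $H_0$ says that the path component of $z_0$ in $\mathcal N$ meets some $E_c$. Apply $\psi$ to a connecting path and use (3-6).

For (b), represent a relative homology class by a map $x:(K,K_0)\to(R(C),R(C)\cap V)$, with $K$ a finite complex of dimension $j$. Apply Lemma 2 with $z_0=(1,x)$ and all $E_c=\mathbb R\oplus V$. By (3-6), $\psi$ maps $\mathcal N$ into $R(C_\varepsilon)$, so the class vanishes there. The last assertion follows by taking $j=1$ and applying the boundary map to the class of the given path. ∎

The subspaces depend neither on $C$ nor on the function of $\Phi$ that one wishes to maximize. They are generated by leading eigenvectors and by the shifted inverses in (3-4), which play the part of (2-1).

## 4. Application to an Intersection of Ellipsoids

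Let $Q$ be a quadratic function and $G$ a nonempty intersection of $m$ solid ellipsoids. Constants in this section depend only on $m$.

**Definition.** Two points $x,y\in G$ are *$\eta$-separated* if every path in $G$ between them contains a point at which

$$Q<\min(Q(x),Q(y))-\eta .$$

The *number of hills* $N(Q,G,\eta)$ is the largest size of a set of pairwise $\eta$-separated points.

The points may always be taken to be local maxima. Indeed, replace $x$ by a maximizer of $Q$ on the component of $G\cap\{Q\ge Q(x)\}$ containing $x$. This component is compact, path connected and relatively open in that set, because the set is semialgebraic. So the new point is a local maximum on $G$, and the replacement preserves separation.

**Lemma 6.** If the $m$ ellipsoids lie in a space of dimension $s\ge1$ and have a common interior point, then $N(Q,G,\eta)=O(s^m)$ for every $\eta>0$, with a constant independent of $\eta$.

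*Proof.* Perturb $Q$ and the ellipsoids slightly to generic $\tilde Q$ and $\tilde G$. Radial scaling from the interior point gives a homeomorphism $G\to\tilde G$ close to the identity. We may thus assume that corresponding values of $Q$ and $\tilde Q$ differ by at most $\eta/4$.

A set of $\eta$-separated points is then carried to a set of $0$-separated points, and these yield distinct local maxima of $\tilde Q$ on $\tilde G$. The constraints are convex and strictly feasible, so each local maximum satisfies the Lagrange equations for its active constraints. By (A-5), the number of such points is at most $\sum_{i\le m}\binom mi2^i\binom si=O(s^m)$. ∎

**Theorem 2.** Fix $m\ge1$. Let $G$ be a nonempty intersection of $m$ ellipsoids in $\mathbb R^n$, let $Q$ be any quadratic function, put $\Omega=\max_GQ-\min_GQ$, and let $0<\varepsilon<1/2$. There are $O(\varepsilon^{-(m-1)/2})$ affine subspaces $V_\sigma$ through a common point, each of dimension $O(\log^{2m+2}(1/\varepsilon))$, such that the following hold, where $V$ is their affine span.

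(a) Every $x\in G$ is joined to some $V_\sigma$ by a path in $G$ along which $|Q-Q(x)|\le\varepsilon\Omega$.

(b) If two points of $V$ are joined by a path in $G$ on which $Q\ge t$, they are joined by a path in $G\cap V$ on which $Q\ge t-\varepsilon\Omega$.

Moreover,

$$N(Q,G,\varepsilon\Omega)=O\big(\varepsilon^{-(m-1)/2}\log^{2m(m+1)}(1/\varepsilon)\big). \tag{4-1}$$

The constants depend neither on $n$ nor on the shapes of the ellipsoids.

*Proof.* If $\Omega=0$, a single point of $G$ serves as the subspace and $N=1$. So let $\Omega=1$. Then $G$ has two points, and their midpoint is interior to all the ellipsoids.

Write the ellipsoids as $Q_i\ge0$ with $Q_i$ strictly concave. Move the origin to the maximizer of $\prod_iQ_i$ on $G$ and rescale each $Q_i$, so that

$$Q_i(x)=1+F_i'x-x'A_ix,\qquad A_i\succ0,\qquad\sum_{i=1}^mF_i=0 .$$

After a linear change of variables we may also assume

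$$\sum_{i=1}^m(A_i+F_iF_i')=I . \tag{4-2}$$

Then $\|A_i\|\le1$ and $\|F_i\|\le1$, so $G$ contains the ball of radius $1/2$.

For $x\in G$, adding the constraints gives $\sum_ix'A_ix\le m$. The numbers $F_i'x$ are at least $-1$ and sum to zero, so $|F_i'x|\le m$. By (4-2), $G$ lies in the ball of radius $\rho=(m+m^3)^{1/2}$.

Write $Q(x)=Q(0)+F_0'x+x'A_0x$. Since $|Q-Q(0)|\le1$ on the ball of radius $1/2$, we have $\|F_0\|\le2$ and $\|A_0\|\le4$.

Apply Theorem 1 in the variable $x/\rho$, with $d=1$ and tolerance $\delta$, to the $h=m$ matrices $A_0/4,A_1,\dots,A_{m-1}$ and the vectors $F_0/2,F_1,\dots,F_m$. The matrix $A_m$ can be omitted, since (4-2) gives

$$x'A_mx=\|x\|^2-\sum_{i<m}x'A_ix-\sum_{i\le m}(F_i'x)^2 .$$

Thus $Q-Q(0),Q_1,\dots,Q_m$ are polynomials of degree at most two in $\Phi(x/\rho)$, with coefficients $O(1)$. A change of at most $\delta$ in $\Phi$ changes each of them by $O(\delta)$.

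The paths supplied by Theorem 1, starting from a point or a path in $G$, may therefore violate the constraints by $O(\delta)$. To repair this, use the continuous map

$$x\mapsto(1-\mu(x))\,x,\qquad \mu(x)=\max\big(0,-Q_1(x),\dots,-Q_m(x)\big).$$

It fixes $G$ and preserves every linear subspace. When $\mu=\mu(x)\le1$, concavity gives

$$Q_i((1-\mu)x)\ge-(1-\mu)\mu+\mu\ge0 .$$

So the map carries these paths into $G$, changing $Q$ by $O(\delta)$. Taking $\delta$ to be a small constant multiple of $\varepsilon$ proves (a). It also proves (b), with $C$ the image under $\Phi$ of the given path.

For (4-1), use (a) with $\varepsilon/2$ to move each member of an $\varepsilon$-separated set into some $V_\sigma$. Any two of the new points are $\varepsilon/2$-separated, since otherwise concatenating three paths would contradict the original separation. They remain so within the smaller set $G\cap V_\sigma$. Hence

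$$N(Q,G,\varepsilon)\le\sum_\sigma N(Q,G\cap V_\sigma,\varepsilon/2).$$

Lemma 6 bounds each term by $O(\log^{m(2m+2)}(1/\varepsilon))$. ∎

For $m=1$, the count in [16] is sharper than (4-1). For every $m\ge2$, the next section shows that the power of $\varepsilon$ in (4-1) is exact.

## 5. Two Examples

The first example shows that the total dimension in Theorem 1 is optimal up to the logarithmic factor. Let $h\ge2$. Choose unit vectors $\theta_1,\dots,\theta_n\in\mathbb R^h$ at mutual distance at least $2\sqrt\varepsilon$, with $n$ of order $\varepsilon^{-(h-1)/2}$. Let $S_i$ be diagonal, with the $i$-th coordinates of the $\theta_a$ as its entries.

Suppose $x\in B$ and $\Phi(x)$ is within $\varepsilon$ of the value of $\Phi$ at the $a$-th coordinate vector. Since $\theta_a'\theta_b\le1-2\varepsilon$ for $b\ne a$,

$$1-\varepsilon\le\sum_bx_b^2\,\theta_a'\theta_b\le x_a^2+(1-2\varepsilon)(1-x_a^2),$$

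and so $x_a^2\ge1/2$. If a subspace $V$ contains such a point for each $a$, every diagonal entry of the orthogonal projection on $V$ is at least $1/2$. Taking the trace gives

$$\dim V\ge n/2 .$$

In particular, for $h\ge2$ no bound independent of $n$ is possible at tolerance zero.

The second example concerns the number of hills.

**Proposition.** For each $m\ge2$ there is $c>0$ such that, for all sufficiently small $\varepsilon$, some quadratic $Q$ on an intersection $G$ of $m$ ellipsoids has

$$N(Q,G,\varepsilon\Omega)\ge c\,\varepsilon^{-(m-1)/2}.$$

*Proof.* Put $p=m-1$ and $\rho^2=64(2p+1)\varepsilon$. Let $u_1,\dots,u_J\in\mathbb R^p$ be the points whose coordinates are positive multiples of $\rho$ not exceeding $1/(2\sqrt p)$. Then $\|u_a\|\le1/2$, and $J$ is of order $\varepsilon^{-p/2}$. For $x\in\mathbb R^J$ and $y\in\mathbb R^p$ define

$$\Delta=\sum_ax_a^2\|u_a\|^2-\|y\|^2,\qquad s=1-\|x\|^2+\Delta,\qquad s_i=s-y_i+\sum_ax_a^2u_{ai}.$$

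The functions $s,s_1,\dots,s_p$ are strictly concave quadratics, since $u_{ai}+\|u_a\|^2\le3/4$, and they equal 1 at the origin. Let $G$ be the intersection of the $m$ ellipsoids on which they are nonnegative, and put

$$Q=-\Delta-4ps .$$

On $G$ we have $\|y\|\le1$, $0\le s\le1$ and $|\Delta|\le1$. Hence $\Omega\le4p+2$.

Let $z_a$ be the point at which $x$ is the $a$-th coordinate vector and $y=u_a$. There $\Delta=s=s_i=0$, so $z_a\in G$ and $Q(z_a)=0$.

Direct expansion gives

$$\sum_ax_a^2\|u_a-y\|^2=(1+\|y\|^2)\Delta-s\|y\|^2-2\sum_iy_is_i+2s\sum_iy_i . \tag{5-1}$$

At a point of $G$ with all $y_i\ge0$, the right side is at most $(1+\|y\|^2)(\Delta+2ps)$. At such a point, therefore,

$$\Delta+2ps\ge\tfrac12\sum_ax_a^2\|u_a-y\|^2\ge0 . \tag{5-2}$$

A path in $G$ from $z_a$ to $z_b$, with $b\ne a$, contains a point where $\|y-u_a\|=\rho/2$. There all $y_i$ are positive, and $y$ is at distance at least $\rho/2$ from every grid point. Two cases arise.

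- If $\|x\|^2\ge1/2$, then (5-2) gives $-Q\ge\rho^2/16$.
- If $\|x\|^2<1/2$, then (5-2) gives $1/2>1+\Delta-s\ge1-(2p+1)s$. Hence $-Q\ge2ps\ge p/(2p+1)\ge1/3$.

For small $\varepsilon$, both cases give $-Q\ge\rho^2/16=2\varepsilon(4p+2)>\varepsilon\Omega$. The $J$ points $z_a$ are thus pairwise $\varepsilon\Omega$-separated. ∎

## APPENDIX

The following known results are used above.

**(A-1)** The sum of the $j$ largest eigenvalues of a symmetric matrix $M$ is the maximum of $\sum_{i\le j}u_i'Mu_i$ over orthonormal $u_1,\dots,u_j$, and leading eigenvectors attain it [11]. Also, $\lambda_j(M)\ge s$ if and only if $z'Mz\ge s\,z'z$ on some $j$-dimensional subspace. In particular, $\lambda_j(M|V)$ increases with $V$.

**(A-2)** If $H$ is positive definite, then

$$\begin{pmatrix}w\\x\end{pmatrix}'\begin{pmatrix}M_0&N'\\N&-H\end{pmatrix}\begin{pmatrix}w\\x\end{pmatrix}=w'(M_0+N'H^{-1}N)w-(x-H^{-1}Nw)'H(x-H^{-1}Nw).$$

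If the left side is nonnegative on a subspace, the map $(w,x)\mapsto w$ is injective on that subspace, and $M_0+N'H^{-1}N$ is nonnegative on its image.

**(A-3)** If an inclusion $Y\subset X$ is $j$-connected, every map of a disc of dimension at most $j$ into $X$, with boundary in $Y$, is homotopic relative to the boundary to a map into $Y$. A homotopy equivalence is $j$-connected for every $j$. The inclusion of a sphere of dimension at least $j$ in a larger sphere is $j$-connected. See [14, Section 4.1].

**(A-4)** Let $g$ map a finite simplicial complex to $\mathbb R^k$ and be affine on each simplex. Suppose $y$ is not in the image of the $(k-1)$-skeleton. Then $g^{-1}(y)$ meets each $i$-simplex in a convex cell of dimension $i-k$ or not at all. The facets of this cell are its nonempty intersections with the facets of the simplex. Hence intersection with $g^{-1}(y)$ commutes with the boundary operator on chains mod 2. See [8] for the corresponding formalism of intersections in singular homology.

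**(A-5)** For a generic quadratic objective and $i\le s$ generic quadratic equality constraints in $s$ variables, the Lagrange equations have $2^i\binom si$ complex solutions [18]. More than $s$ generic quadrics have no common zero.
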